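\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[square,sort,comma,numbers]{natbib}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}

\begin{document}

\title{Using a prognostic marker to correct survival bias in case-control studies that enroll only late survivors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many case-control studies no case is enrolled until some time after diagnosis. The deaths that cause survival bias are then partly invisible even to complete follow-up, and existing corrections rely on a model for the effect of exposure on survival. We show that a binary prognostic marker can replace that model. We assume that the marker's hazard ratio, as a function of the survival probability of the low-risk group, is the same unknown function at all exposure levels. The effect of exposure on survival is otherwise unspecified. We also assume that the incidence and enrollment trend is known or cases are followed, and that the marker does not interact with exposure on incidence or has a strictly monotone hazard ratio. The incidence odds ratios are then identified if and only if the survival probabilities of the exposure groups satisfy an explicit overlap condition. When the overlaps have positive length and the unknown functions are sufficiently smooth, a two-step estimator is root-$N$ consistent, asymptotically normal and semi-parametrically efficient. With a known trend, no death needs to be observed. For studies without a marker, we consider a continuous exposure with an unspecified odds ratio function and a smooth monotone transformation model with unknown log-concave link. There, identification fails exactly for the gamma-frailty family, which contains proportional hazards and proportional odds.
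\end{abstract}

\section{Introduction}

A case can enter a case-control study only if he or she is alive at enrollment. When an exposure affects survival after diagnosis, the odds ratio that compares such cases with controls differs from the odds ratio for disease incidence. Begg and Gray \cite{begg} corrected this bias using an accelerated failure time model for the backward time, the time from diagnosis to enrollment. Maziarz et al \cite{maziarz} obtained efficient estimates under a parametric survival model. Mandal et al \cite{mandal} used prospective follow-up to weaken that model to a Cox model with unspecified baseline hazard.

The study that motivated the last two papers points to a harder problem. Its breast cancer cases were diagnosed by 1998, but were included only if they gave blood, and blood collection started in 1999. Thus even the cases labeled incident had survived for some time before their genotypes could be measured. If nobody is enrolled in an initial period after diagnosis, no amount of follow-up shows who died in that period. Non-parametric methods for left-truncated data require that all survival times can be observed \cite{woodroofe,chanwang,wang,morenz}, or change the target to one that is conditional on survival \cite{zucker}. The model-based corrections above specify how the exposure acts on survival, which is often as uncertain as its effect on incidence.

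In this paper we show that the incidence odds ratio can be recovered with the effect of exposure on survival left unspecified, provided that a prognostic marker acts in the same way at all exposure levels. As a group of patients dies off, its marker composition changes, and so records how much selection the group has undergone. We compare exposed cases at one backward time with unexposed cases at a different backward time, chosen so that the marker shows the same amount of selection. The two survival probabilities are unknown but equal, and they cancel.

Theorem 1 gives a necessary and sufficient overlap condition for identification. It requires a known trend or follow-up, together with either of two conditions on the marker. Theorem 3 shows that under strict overlap and sufficient smoothness the log-odds ratios can be estimated efficiently at the parametric rate. With a known trend this uses backward times alone. The difficulty of estimating their density at zero \cite{woodsun}, discussed in \cite{mandal}, does not arise. Theorem 2 classifies the smooth monotone transformation models in which no marker is needed.

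Several ideas have precedents. Chan \cite{chan} used the covariates of prevalent cases to learn about survival. Ahn and Powell \cite{ahn} removed selection bias by matching on the probability of selection, which in their setting can be estimated because non-selected units are observed. Olley and Pakes \cite{olley} controlled for an unobserved scalar through a monotone proxy. Our marker condition is a form of rank similarity \cite{ch}, which Frandsen and Lefgren \cite{frandsen} test using covariates. To our knowledge, these ideas have not been used to correct for deaths that occur before anyone can be enrolled.

Section \ref{sec:model} introduces the model. We study identification in Section \ref{sec:id} and estimation in Section \ref{sec:est}. Section \ref{sec:ex} gives the efficiency bound for a binary exposure, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

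\section{Models and likelihood}\label{sec:model}

\subsection{Background: exponential tilting with delayed enrollment}

Let $X=(Z,W)$, where $W\in\{0,1\}$ is the marker and $Z$ contains the exposures and other covariates. The support of $Z$ is $\cZ=\mathcal D\times[0,1]^q\subset\mathbb R^p$, with $\mathcal D$ finite and $0\le q\le p$. Densities and $L_2$ norms refer to products of counting and Lebesgue measures unless a probability measure is named. The density $f_0$ of $X$ in controls is unspecified and bounded away from zero. Under the logistic model, newly diagnosed cases have density \cite{qin}
\begin{equation}\label{eq:tilt}
f_1(x)=f_0(x)\exp\{\alpha+b(x)\},\qquad b(z,w)=\beta^Tz+w(\beta_W+\zeta^Tz).
\end{equation}
No sample from $f_1$ is available.

Let $T$ be the time from diagnosis to death, with survival function $S(t|x)$ and hazard $\lambda(t|x)$. Cases are enrolled only with backward times $A$ in $J=[a_0,a_1]$, where $0<a_0<a_1<\infty$. Among enrolled cases, $(X,A)$ has density proportional to
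\[
f_1(x)\,e^{c(a)}S(a|x),\qquad a\in J,\quad c(a_0)=0 .
\]
The trend $e^{c(a)}$ combines changes in incidence over calendar time with the chance that a survivor is enrolled. Stationary incidence and uniform enrollment give $c=0$.

Throughout, ``smooth'' means $s$ times continuously differentiable, for a fixed $s\ge3$. For times in $J$ we assume that $c$ and $S$ are smooth, $0<S<1$ and $\lambda>0$. We consider two designs.

\medskip\noindent{\it Design I.} The trend $c$ is known and there is no follow-up.

\medskip\noindent{\it Design II.} The trend is unknown. For each case we also observe $Y=\min(T,C)$ and $\delta=I(T\le C)$, where $A\le C\le a_1$. Given $(X,A)$, the time $T$ has hazard $\lambda(t|X)$ for $t>A$ and is independent of $C$. The censoring law is unspecified, except that $P\{C\ge\min(A+\tau,a_1)|X,A\}\ge\tau$ for some $\tau>0$.

\subsection{The marker condition}

We leave $S(t|z,0)$ unspecified and assume the following.

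\medskip\noindent
(M) There is an unknown smooth function $\phi$ on $(0,1)$, not depending on $z$, with
\[
S(t|z,1)=\phi\{S(t|z,0)\},\qquad r(u):=u\phi'(u)/\phi(u)>1 .
\]

Here $r\{S(t|z,0)\}=\lambda(t|z,1)/\lambda(t|z,0)$ is the hazard ratio of the marker. Condition (M) lets exposure change the time scale in any way, as long as the change is the same in both marker groups. It holds whenever
\[
\log S(t|z,w)=\psi\{H(z,t)+\gamma w\},\qquad \gamma>0,\quad \psi'<0,\quad\psi''<0,
\]
with $\psi$ and $H$ unknown. Examples are the Cox, proportional odds and log-normal models in which $W$ has a non-zero main effect and no interactions. Survival curves for different $z$ may cross.

We use (M) together with one of two conditions.

\medskip\noindent
(A) There is no interaction on incidence, $\zeta=0$. The target is $\vartheta=\beta$.

\smallskip\noindent
(B) The derivative $r'$ is nowhere zero. The target is $\vartheta=(\beta,\zeta)$.

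\medskip
Condition (A) is the usual main-effects logistic model. Condition (B) holds, for example, when the marker acts by proportional odds, so that its hazard ratio wanes. It allows the marker to be associated with exposure at diagnosis through $\zeta$.

\subsection{Log-likelihood}

We observe $N$ independent subjects, each a case ($R=1$) with a fixed probability and otherwise a control ($R=0$). For a constant $\nu$, put
\begin{equation}\label{eq:eta}
\eta(x,a)=\nu+b(x)+\log S(a|x),\qquad M(x)=\int_Je^{\eta(x,a)+c(a)}da .
\end{equation}
By Bayes' rule, $\nu$ can be chosen so that the log-likelihood of one subject given $X$ is
\begin{align}
\ell={}&R\{\eta(X,A)+c(A)\}-\log\{1+M(X)\}\nonumber\\
&+R\Big\{\delta\log\lambda(Y|X)-\int_A^Y\lambda(t|X)dt\Big\},\label{eq:lik}
\end{align}
where the second line is absent in Design I. Since $f_0$ is unspecified, so is the marginal law of $X$. The distribution of the data determines $\eta+c$. In Design II it also determines $\lambda=-\partial_t\eta$ on $J$, and $c(a_0)=0$. Hence it determines $\eta$ in both designs.

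Let $\omega(z,t)=\beta_W+\log\{S(t|z,1)/S(t|z,0)\}$. Under (M) this is an increasing function of $\log S(t|z,0)$, with derivative $r-1$. Inverting it gives $\nu+\log S(t|z,0)=\Psi\{\omega(z,t)\}$ with $\Psi'=1/(r-1)$. Therefore
\begin{equation}\label{eq:par}
\eta=(\beta+w\zeta)^Tz+\Psi(\omega)+w\omega,\qquad \lambda=-\{\Psi'(\omega)+w\}\,\partial_t\omega .
\end{equation}
We write $\theta=(\vartheta,\omega,\Psi,c)$, with $c$ held fixed in Design I. The only constraints are $\partial_t\omega<0$, $\Psi'>0$ and, under (B), $\Psi''\ne0$ (Section \ref{sup:id}). The marker's own coefficient $\beta_W$ is absorbed in $\omega$ and is not estimated.

\section{Identification}\label{sec:id}

\subsection{Matching cases on their survival probability}

We call a parameter identified if it takes the same value at all points of the model that yield the true distribution of the data. Let
\[
K(z)=\{S(a|z,0):a\in J\}
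\]
be the interval of survival probabilities that occur at exposure $z$. Define
\[
G(z,a)=\begin{cases}\eta(z,1,a)-\eta(z,0,a)&\text{under (A)},\\[2pt]
\partial_a\eta(z,1,a)/\partial_a\eta(z,0,a)&\text{under (B)}.\end{cases}
\]
Under (A), $G$ is the log-odds ratio of the marker that compares cases with backward time $a$ to controls. Under (B), it is the marker's hazard ratio. In both cases it is determined by the distribution of the data.

\medskip\noindent{\it Theorem 1:} Assume Design I or II, condition (M), and (A) or (B).
\begin{itemize}
\item[(i)] There are $a,a'\in J$ with $G(z,a)=G(z',a')$ if and only if $K(z)$ and $K(z')$ intersect. For any such times,
\begin{equation}\label{eq:match}
b(z,w)-b(z',w)=\eta(z,w,a)-\eta(z',w,a'),\qquad w=0,1 .
\end{equation}
This remains true if $b$ in (\ref{eq:tilt}) is an arbitrary function, additive in $z$ and $w$ in case (A).
\item[(ii)] The parameter $\vartheta$ is identified if and only if the vectors $z-z'$ with $K(z)\cap K(z')\ne\emptyset$ span $\mathbb R^p$.
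\end{itemize}

Thus identification does not come from the linearity of the logistic model. The condition in (ii) always holds when all components of $Z$ are continuous. For a binary exposure, it requires that the group with better survival has lost by time $a_1$ at least the fraction that the other group had lost by $a_0$.

\subsection{The role of the assumptions}

\noindent{\it Proposition 1:}
\begin{itemize}
\item[(a)] Without (M), every value of $\beta$ is compatible with the data, even if $c$ is known and all cases are followed until death.
\item[(b)] Suppose (M) holds with constant $r$, and neither (A) nor (B) is imposed. For every $e\in\mathbb R^p$, the value $(\beta+e,\ \zeta+(r-1)e)$ is compatible with the data in both designs.
\item[(c)] Suppose (M) and (A) hold and $\cZ=[0,1]^p$, but $c$ is unknown and there is no follow-up. Then $\beta$ fails to be identified if and only if $S(t|z,0)=F\{e^Tz+H(t)\}$ on $\cZ\times J$, for some $e\ne0$ and smooth $F,H$ with $F'$ nowhere zero.
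\end{itemize}

By (b), wrongly assuming (A) for a marker with proportional hazards yields $\beta-\zeta/(r-1)$, so a strong marker limits the error. By (c), for continuous exposures under (A), a known trend or follow-up is needed exactly when the exposure acts through a linear transformation model, such as the Cox model.

\subsection{Studies without a marker}

Now let $X=Z\in[0,1]$. We leave the log-odds function $b(z)$ unspecified and assume that, for $t\in J$,
\begin{equation}\label{eq:trans}
\log S(t|z)=\psi\{g(z)+H(t)\},\qquad \psi'<0,\ \ \psi''<0,\ \ g'>0,\ \ H'>0,
\end{equation}
where $b,\psi,g$ and $H$ are all smooth and unknown.

\medskip\noindent{\it Theorem 2:} In Design I or II under (\ref{eq:trans}), $b$ is identified up to an additive constant unless
\begin{equation}\label{eq:gamma}
S(t|z)/S(a_0|z)=\{1+\rho\,\kappa(z)\Lambda(t)\}^{-1/\rho}\quad\text{on }[0,1]\times J
\end{equation}
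for some $\rho\in\mathbb R$ and functions $\kappa,\Lambda$. For $\rho=0$ the right side means $\exp\{-\kappa(z)\Lambda(t)\}$. If (\ref{eq:gamma}) holds, $b$ is not identified up to a constant.

\medskip
The exceptions form the gamma-frailty family, extended to $\rho<0$. They include proportional hazards ($\rho=0$) and proportional odds ($\rho=1$). It is well known that gamma frailty is preserved among survivors \cite{abbring}. The theorem shows that this is the only obstacle within (\ref{eq:trans}).

\section{Two-step parameter estimation}\label{sec:est}

We return to the marker model and slightly strengthen the condition of Theorem 1(ii).

\medskip\noindent
(O) The vectors $z-z'$ for which $K(z)\cap K(z')$ has positive length span $\mathbb R^p$.

\subsection{{\it Step 1.} Compute a preliminary estimate}

Fix compact intervals $\cY$ and $\cY^+$, with $\cY$ in the interior of $\cY^+$, and then a constant $B$. Let $\Theta$ consist of all $\theta$ such that:
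\begin{itemize}
\item $\omega$ takes values in $\cY$, $\Psi$ is defined on $\cY^+$, and $c(a_0)=0$;
\item $|\vartheta|$ and the derivatives of $\omega,\Psi,c$ of orders $0$ to $s$ are bounded by $B$, with order $s$ understood in the Lipschitz sense;
\item $\partial_t\omega\le-1/B$, $\Psi'\ge1/B$ and, under (B), $|\Psi''|\ge1/B$.
\end{itemize}
Any point of the model has a representative in $\Theta$ if $\cY$, and then $B$, are large enough.

Let $\wt\theta$ maximize the sum of (\ref{eq:lik}) over $\Theta$ for the first $m=\lceil N/\log N\rceil$ subjects. A maximizer exists by the Arzel\`a--Ascoli theorem.

\subsection{{\it Step 2.} Take one regularized scoring step}

Let $\cH$ be the Hilbert space of directions for $\theta$, with the Euclidean norm for $\vartheta$ and the $L_2$ Sobolev norm of order $q+5$ for each unknown function. Let $U_\theta\in\cH$ be the gradient of $\ell$, so that $\langle U_\theta,v\rangle$ is the score in direction $v$. Write $P_n$ for the average over the remaining $n=N-m$ subjects, and set
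\[
\wh\Sigma=P_n(U_{\wt\theta}\otimes U_{\wt\theta}),\qquad
\wh\theta=\wt\theta+(\wh\Sigma+N^{-1/4}I)^{-1}P_nU_{\wt\theta}.
\]
Since $\wh\Sigma$ has rank at most $n$, this step is a finite linear system. It is a one-step estimator \cite{vdv} with a regularized Riesz representer, in the spirit of \cite{hw}. Let $\wh\vartheta$ be the $\vartheta$-component of $\wh\theta$, and $\wh V$ the $\vartheta$-block of $(\wh\Sigma+N^{-1/4}I)^{-1}$.

\medskip\noindent{\it Theorem 3:} There is an integer $s_0$, depending only on $q$, with the following property. Assume Design I or II, condition (M), (A) or (B), and (O). If $s\ge s_0$ and the true value $\theta_0$ lies in $\Theta$, then the semi-parametric efficiency bound $V$ for $\vartheta$ is finite, $\wh\vartheta$ is regular and efficient,
\[
N^{1/2}(\wh\vartheta-\vartheta_0)\stackrel{\cal D}{\longrightarrow}N(0,V),
\]
and $\wh V\to V$ in probability.

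\medskip\noindent{\it Remark:} Suppose backward times are sampled on all of $[0,\xi]$, as in \cite{maziarz,mandal}, $S(0+|x)=1$, and $\cZ$ lies in no hyperplane. Then (O) holds on $[a_0,\xi]$ for every small enough $a_0$. Under the other conditions of Theorem 3 and stationarity, root-$N$ estimation therefore needs neither follow-up nor a parametric survival model.

\section{Example: a binary exposure}\label{sec:ex}

Let $Z\in\{0,1\}$. Write $\pi_{zw}=P(R=0,Z=z,W=w)$, and let $p_{zw}(a)$ be the sub-density of $A$ on $\{R=1,Z=z,W=w\}$. Let $\mathcal L$ be the set of $L$ with $e^{-L}\in K(0)\cap K(1)$, and define $t_z=t_z(L)$ by $S(t_z|z,0)=e^{-L}$.

\medskip\noindent{\it Corollary 1:} Assume the conditions of Theorem 3 for Design I and case (A). If the true $r$ is constant, which the analyst does not know, then
\[
V=\frac1{(r-1)^2}\left[\Big\{\int_{\mathcal L}\frac{dL}{\sigma^2(L)}\Big\}^{-1}+\sum_{z=0}^1\Big(\frac{r^2}{\pi_{z0}}+\frac1{\pi_{z1}}\Big)\right],
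\]
where $\sigma^2(L)=\sum_z\lambda(t_z|z,0)\{r^2/p_{z0}(t_z)+1/p_{z1}(t_z)\}$.

\medskip
The bound diverges as the marker becomes uninformative or the overlap shrinks to a point. With a strong marker the cost is moderate. Suppose that $c=0$, that half of new cases have $W=1$ at both exposure levels, and that $\lambda(t|z,0)=1$ and $r=3$. Let controls be plentiful and let $J$ increase to $(0,\infty)$. The information per prevalent case, relative to that per incident case, then tends to
\[
3\int_0^\infty\frac{da}{9e^a+e^{3a}}=\frac{3-\arctan 3}{9}\approx0.19 .
\]
In this example about five prevalent cases without follow-up replace one incident case.

\section{Discussion}\label{sec:disc}

We have shown that under (M) and the accompanying conditions, survival bias can be removed without observing the deaths that caused it. The fraction of cases lost before $a_0$ is never estimated. It is enough to recognize when two groups have lost the same fraction.

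Condition (M) has testable consequences. By (\ref{eq:par}), the plane curves $a\mapsto(\eta(z,0,a),\eta(z,1,a))$ are translates of arcs of one curve. But (M) also concerns the period before $a_0$, where it cannot be checked, and Proposition 1(a) shows that some such assumption is unavoidable. It generally fails if the exposure adds deaths from a cause unrelated to the marker. We have also assumed that enrollment of a survivor depends only on the backward time.

A marker such as tumor stage exists only for cases. Giving each control an independent fair coin as its value of $W$ puts this setting in the form (\ref{eq:tilt}), with $\beta$ and $\beta+\zeta$ the stage-specific log-odds ratios. Identification and asymptotic normality carry over, but we do not claim efficiency for this device.

Our results are asymptotic and hold at a fixed parameter value. We have not tried to minimize $s_0$, and Step 1 is a non-convex problem that uses known smoothness bounds. Finite-sample behavior, particularly with weak markers, remains to be studied.

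\clearpage
\noindent{\Large\bf Supplementary material}

\section{Proofs of the identification results}\label{sup:id}

\subsection{The parameterization}

We first check that any smooth $(\omega,\Psi)$ satisfying the constraints after (\ref{eq:par}), with $\Psi$ defined on a compact interval, comes from a survival model satisfying (M).

Choose $\nu>\max\Psi$ and define $r(e^{\Psi(y)-\nu})=1+1/\Psi'(y)$. Extend $r$ to $(0,1]$ with the same smoothness, keeping $r>1$ and, under (B), $r'\ne0$. Put $\phi(u)=\exp\{-\int_u^1r(v)dv/v\}$. Let $S(t|z,0)=\exp[\Psi\{\omega(z,t)\}-\nu]$ on $J$. This is decreasing and less than one, and $a_0>0$, so it extends to a survival function on $[0,\infty)$. Put $S(t|z,1)=\phi\{S(t|z,0)\}$.

With $u=e^{\Psi(y)-\nu}$, the derivative of $\log\{\phi(u)/u\}$ in $y$ is $(r-1)\Psi'=1$. Hence $\log\{S(t|z,1)/S(t|z,0)\}=\omega(z,t)-\beta_W$ for a constant $\beta_W$, as required.

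\subsection{Proof of Theorem 1}

(i) Put $u=S(a|z,0)$. By (\ref{eq:eta}), $G(z,a)$ equals $\beta_W+\log\{\phi(u)/u\}$ under (A) and $r(u)$ under (B). Each is a strictly monotone function of $u$ that does not depend on $z$. Therefore $G(z,a)=G(z',a')$ if and only if $S(a|z,0)=S(a'|z',0)$. In that case (M) gives $S(a|z,1)=S(a'|z',1)$, and (\ref{eq:match}) follows from (\ref{eq:eta}). Linearity of $b$ was not used.

(ii) Two parameter values with the same distribution have the same $\eta$, and so the same $G$. By (\ref{eq:match}) they agree on $(\beta+w\zeta)^T(z-z')$ whenever the true intervals $K(z)$ and $K(z')$ intersect. If these differences span $\mathbb R^p$, the two values of $\vartheta$ are equal.

Conversely, let $e\ne0$ be orthogonal to all such differences. The intervals $K(z)$ have positive length and vary continuously with $z$, so $e^Tz$ is constant on each set $\{d\}\times[0,1]^q$. The range of $\omega$ over this set and $J$ is a compact interval, and $e^Tz$ takes the same value for two such intervals that intersect. Thus $e^Tz=\chi\{\omega(z,a)\}$ for a function $\chi$ that is constant on each of the finitely many components of the range of $\omega$. Extend $\chi$ smoothly. For small $\epsilon$, replacing $(\beta,\Psi)$ by $(\beta+\epsilon e,\Psi-\epsilon\chi)$ preserves the constraints and leaves $\eta$ unchanged. \hfill$\square$

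\subsection{Proof of Proposition 1}

(a) Given $e$, replace $\beta$ by $\beta+e$, and $S(t|x)$ for $t\ge a_0$ by $\epsilon\exp(-e^Tz)S(t|x)$. For small $\epsilon$ the latter extends to a survival function. The law of the enrolled cases and their follow-up is unchanged.

(b) Here $\Psi$ is linear with slope $1/(r-1)$. Replacing $\omega$ by $\omega-(r-1)e^Tz$ offsets the stated change in $(\beta,\zeta)$ in (\ref{eq:par}).

(c) The conditional law of the data given $X$ now determines, and is determined by, $\eta+c$. Two parameter values with the same $\eta+c$ share $\omega$, by (A). Their differences $e=\wt\beta-\beta$, $H=\wt c-c$ and $\chi=\Psi-\wt\Psi$ therefore satisfy
\begin{equation}\label{eq:rel}
e^Tz+H(a)=\chi\{\omega(z,a)\}.
\end{equation}
If $e\ne0$, differentiation in $z$ shows that $\chi'$ has no zero on the range of $\omega$, which is an interval. Then $F=\exp(\Psi\circ\chi^{-1}-\nu)$ gives the stated form.

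Conversely, the stated form, normalized so that $H(a_0)=0$, gives (\ref{eq:rel}) with $\chi=F^{-1}(e^{\Psi-\nu})$. Extend $\chi$ smoothly. For small $\epsilon$, the value $(\beta+\epsilon e,\omega,\Psi-\epsilon\chi,c+\epsilon H)$ is in the model and has the same $\eta+c$. \hfill$\square$

\subsection{Proof of Theorem 2}

Suppose two members of the model give the same $\eta$, and absorb $\nu$ in $b$. Use $g(z)$ and $H(t)$ as new coordinates, again called $z$ and $t$. With $D=\wt b-b$,
\[
\psi(z+t)=D(z)+\wt\psi\{\wt g(z)+\wt H(t)\}
\]
on a rectangle. As in Horowitz \cite{horowitz}, we eliminate the link $\wt\psi$ by comparing partial derivatives. Let $h=-1/\psi'$, so that $h>0$ and $h'<0$. Differentiating in $z$ and in $t$ gives
\begin{equation}\label{eq:fe}
h(z+t)D'(z)=\wt g'(z)/\wt H'(t)-1 .
\end{equation}
If $D'$ vanishes at one point, then $\wt H'$ is constant. The right side of (\ref{eq:fe}) is then free of $t$, and $h'<0$ forces $D'\equiv0$.

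Otherwise $D'$ has no zero. Differentiating (\ref{eq:fe}) in $t$ shows that $\log|h'(z+t)|$ is a function of $z$ plus a function of $t$. Its two partial derivatives are equal, so both are a constant $-k$. Thus $h''=-kh'$, and $h'=\rho-kh$ for a constant $\rho$. The function $F=e^{-\rho\psi}/h$ has $(\log F)'=(\rho-h')/h=k$. Integrating $(e^{-\rho\psi})'=\rho F$ gives
\[
\exp[-\rho\{\psi(u+y)-\psi(u)\}]=1+\frac{\rho}{h(u)}\int_0^ye^{kv}dv .
\]
For $\rho\neq0$ this is (\ref{eq:gamma}), on taking $u=g(z)+H(a_0)$ and $y=H(t)-H(a_0)$ in the original coordinates. For $\rho=0$, integrate $\psi'=-F$ instead. Hence $D$ is constant unless (\ref{eq:gamma}) holds.

Now suppose (\ref{eq:gamma}) holds. By (\ref{eq:trans}) we may take $\kappa$ and $\Lambda$ smooth, with $\kappa,\kappa',\Lambda'>0$ and $\Lambda(a_0)=0$. For small $\epsilon>0$ put $\kappa_\epsilon=\kappa/(1-\rho\epsilon\kappa)$ and
\[
S_\epsilon(t|z)=[1+\rho\kappa_\epsilon(z)\{\Lambda(t)+\epsilon\}]^{-1/\rho}
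=\{1-\rho\epsilon\kappa(z)\}^{1/\rho}\,\frac{S(t|z)}{S(a_0|z)} .
\]
This satisfies (\ref{eq:trans}) with $\psi(u)=-\rho^{-1}\log(1+\rho e^u)$, $g=\log\kappa_\epsilon$ and $H=\log(\Lambda+\epsilon)$. Together with $b_\epsilon(z)=\eta(z,a_0)-\rho^{-1}\log\{1-\rho\epsilon\kappa(z)\}$ it reproduces $\eta$. Since $\kappa$ is not constant, $b_\epsilon-b_{\epsilon'}$ is not constant for $\epsilon\ne\epsilon'$. For $\rho=0$ all formulas are read as limits. \hfill$\square$

\section{Asymptotic properties of the two-step estimator}

Let $P$ denote expectation under the true law, $U_0=U_{\theta_0}$ and $\Sigma=P(U_0\otimes U_0)$. We write $\lesssim$ for inequality up to a constant. By the Sobolev embedding theorem, the norm of $\cH$ dominates the $C^3$ norm of each component.

\subsection{The information is positive}

\noindent{\it Lemma 1:} Under (O), every $v=(\dot\vartheta,\dot\omega,\dot\Psi,\dot c)\in\cH$ satisfies $|\dot\vartheta|^2\lesssim\langle v,\Sigma v\rangle$.

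\medskip\noindent{\it Proof:} All functions are evaluated at $\theta_0$. We have $\dot\zeta=0$ under (A) and $\dot c=0$ in Design I. The derivative of $\eta$ in direction $v$ is
\[
\dot\eta=(\dot\beta+w\dot\zeta)^Tz+\dot\Psi(\omega)+\{\Psi'(\omega)+w\}\dot\omega .
\]
The score is
\[
\langle U_0,v\rangle=\big[R(\dot\eta+\dot c)-E\{R(\dot\eta+\dot c)|X\}\big]-R\int_J\frac{\partial_t\dot\eta}{\lambda}\,d\mathcal M ,
\]
where $\mathcal M$ is the counting process martingale for death and the last term occurs only in Design II. The two terms are uncorrelated. Put $\sigma^2=\langle v,\Sigma v\rangle$.

By the Cauchy--Schwarz inequality, ${\rm Var}(Rf|X)\ge P(R=0|X)E(Rf^2|X)$ for any $f(X,A)$. Hence $\|\dot\eta+\dot c\|_2\lesssim\sigma$.

In Design II, the probability given $X$ of being a case at risk at time $t$ is at least a constant times $t-a_0$. The variance of the martingale term therefore gives $\iint(t-a_0)(\partial_t\dot\eta)^2dt\,dx\lesssim\sigma^2$. Also
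\[
\{\dot\eta(x,a)-\dot\eta(x,a_1)\}^2\le\log\Big(\frac{a_1-a_0}{a-a_0}\Big)\int_J(t-a_0)\{\partial_t\dot\eta(x,t)\}^2dt,
\]
and the logarithm is integrable over $J$. It follows that $\|\dot\eta(\cdot,a_1)+\dot c\|_2\lesssim\sigma$. Let $\bar c$ be the mean of $\dot c$ over $J$. Since $\dot c-\bar c$ is orthogonal to functions of $x$, we get $\|\dot c-\bar c\|_2\lesssim\sigma$. Thus in both designs $\|\dot\eta+\bar c\|_2\lesssim\sigma$.

The unknown exposure effect $\dot\omega$ is removed by combining the two marker groups:
\[
(\Psi'+1)\{\dot\eta(z,0,a)+\bar c\}-\Psi'\{\dot\eta(z,1,a)+\bar c\}
=\{\dot\beta-\Psi'(\omega)\dot\zeta\}^Tz+\dot\Psi(\omega)+\bar c .
\]
Let $Q(\dot\vartheta)$ be the squared distance in $L_2(\cZ\times J)$ from $\{\dot\beta-\Psi'(\omega)\dot\zeta\}^Tz$ to the closed subspace of functions of $\omega$. Then $Q$ is a quadratic form and $Q(\dot\vartheta)\lesssim\sigma^2$. It remains to show that $Q$ is positive definite.

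Suppose $Q(\dot\vartheta)=0$. Since $\partial_t\omega\ne0$, there is a function $\chi$ such that, for almost every $z$, $\chi(y)=\{\dot\beta-\Psi'(y)\dot\zeta\}^Tz$ for almost every $y\in\omega(z,J)$. For almost every pair in (O) we then have $\{\dot\beta-\Psi'(y)\dot\zeta\}^T(z-z')=0$ on an interval of $y$. Either $\dot\zeta=0$ or $\Psi'$ is strictly monotone, so $\dot\beta^T(z-z')=\dot\zeta^T(z-z')=0$. These pairs form a relatively open subset of $\cZ^2$, so the equalities hold for all of them. By (O), $\dot\vartheta=0$. \hfill$\square$

\subsection{Rate of the preliminary estimate}

The data inform $\Psi$ only on the range $\Omega$ of $\omega_0$, which is a finite union of non-degenerate compact intervals.

\medskip\noindent{\it Lemma 2:} Assume (O) and $\theta_0\in\Theta$. If $s\ge s_0(q)$, there is a $\theta_*$, depending only on the first $m$ subjects, that differs from $\theta_0$ only in the values of $\Psi$ outside $\Omega$ and satisfies $\|\wt\theta-\theta_*\|_\cH=O_P(N^{-2/5})$.

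\medskip\noindent{\it Proof:} Call a quantity {\it small} if it is $O_P(m^{-1/2+\epsilon_s})$, where $\epsilon_s$ depends only on $(s,q)$ and tends to zero as $s\to\infty$. Write $\Delta$ for the difference between values at $\wt\theta$ and $\theta_0$.

{\it Interpolation.} Let $f$ have bounded derivatives up to order $l$ on a fixed convex body of dimension $d$. Expand $f$ in a Taylor polynomial on a copy of the body shrunk by a factor $\epsilon\le1$ about a given point. Equivalence of norms on polynomials gives
\[
\|f\|_{C^j}\lesssim\epsilon^{-j-d/2}\|f\|_2+\epsilon^{l-j},\qquad j<l .
\]
Optimizing over $\epsilon$ yields $\|f\|_{C^j}\lesssim\|f\|_2^{(l-j)/(l+d/2)}$. All functions below have $s-1$ uniformly bounded derivatives. For them, smallness in $L_2$ thus implies smallness in $C^j$ for $j\le q+5$.

{\it Hellinger rate.} On $\Theta$, the log-likelihood is uniformly bounded and uniformly Lipschitz in the $C^1$ norm of $\theta$. The $\epsilon$-entropy of $\Theta$ in that norm is $O(\epsilon^{-\gamma})$ with $\gamma=(q+1)/(s-1)$ \cite[Theorem 2.7.1]{vw}. The same bound holds for the Hellinger bracketing entropy, with the laws of $X$ and of censoring fixed at their true values. When this entropy is $O(\epsilon^{-\gamma})$ with $\gamma<2$, the maximum likelihood estimate converges in Hellinger distance at rate $m^{-1/(2+\gamma)}$ \cite[Theorems 3.4.1 and 3.4.4]{vw}. So the Hellinger distance is small.

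{\it From the likelihood to $\eta$ and $\lambda$.} Marginalization does not increase the Hellinger distance, and all likelihood ratios are bounded above and away from zero. Hence the change in each line of (\ref{eq:lik}) is small in $L_2(P)$. The controls show that $\Delta\log(1+M)$ is small in $L_2$. The cases then show that $\Delta(\eta+c)$ is small in $L_2$, and so in $C^1$.

In Design II, observed deaths have a density bounded away from zero on the convex set $a_0\le a\le t\le\min(a+\tau,a_1)$. Therefore
\[
\Delta\log\lambda(t|x)-\int_a^t\Delta\lambda(u|x)du
\]
is small there in $L_2$, and by interpolation uniformly. Taking $t=a$ shows that $\Delta\lambda$ is uniformly small. Moreover $\Delta\eta(x,a)=\Delta(\eta+c)(x,a_0)-\int_{a_0}^a\Delta\lambda$. In both designs, then, $\Delta\eta$, $\Delta\lambda$ and $\Delta c$ are uniformly small.

{\it From $\eta$ to the parameters.} Fix $p$ pairs $(z,z')$ from (O) with linearly independent differences, and for each pair fix times with $\omega_0(z,a)=\omega_0(z',a')$. We claim that $\wt\omega(z,a)-\wt\omega(z',a')$ is small. Under (A) this follows from $\omega(z,a)=\eta(z,1,a)-\eta(z,0,a)$. Under (B), (\ref{eq:par}) gives
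\[
\Psi'\{\omega(z,a)\}=\frac{\lambda(a|z,0)}{\lambda(a|z,1)-\lambda(a|z,0)},
\]
with denominator at least $1/B$. So $\wt\Psi'\{\wt\omega(z,a)\}-\wt\Psi'\{\wt\omega(z',a')\}$ is small, and $|\wt\Psi''|\ge1/B$ proves the claim.

By (\ref{eq:par}), $\wt\eta(z,w,a)-\wt\eta(z',w,a')$ differs from $(\wt\beta+w\wt\zeta)^T(z-z')$ by a small amount. Comparing with (\ref{eq:match}) shows that $\Delta\vartheta$ is small. Next,
\begin{align*}
\Delta\omega&=\Delta\eta(z,1,a)-\Delta\eta(z,0,a)-\Delta\zeta^Tz,\\
(\Delta\Psi)(\omega_0)&=\Delta\eta(z,0,a)-\Delta\beta^Tz-\{\wt\Psi(\wt\omega)-\wt\Psi(\omega_0)\}
\end{align*}
are uniformly small. By interpolation, $\Delta\omega$, $\Delta c$ and the restriction of $\Delta\Psi$ to $\Omega$ are small in $C^{q+5}$.

Extend this restriction to $\cY^+$ by its Taylor polynomials of degree $q+5$ at the endpoints of $\Omega$, multiplied by fixed cut-off functions. The extension is small in $C^{q+5}$. Let $\Psi_*$ be $\wt\Psi$ minus the extension, so that $\Psi_*=\Psi_0$ on $\Omega$. Then $\|\wt\theta-\theta_*\|_\cH$ is small. Finally choose $s_0>q+6$ so that the last exponent satisfies $\epsilon_s<1/10$ for all $s\ge s_0$. \hfill$\square$

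\subsection{Proof of Theorem 3}

Put $h=\theta_*-\wt\theta$, so that $\|h\|=O_P(N^{-2/5})$. Since $\Psi_*=\Psi_0$ on $\Omega$, we have $\ell_{\theta_*}=\ell_{\theta_0}$ and $U_{\theta_*}=U_0$.

{\it Expansion of the score.} With probability tending to one, the $C^3$ norms are bounded and $\lambda$ is bounded away from zero on the segment from $\wt\theta$ to $\theta_*$. By (\ref{eq:lik}) and (\ref{eq:par}), the first two derivatives of $\theta\mapsto\ell_\theta$ in $\cH$ are bounded on this segment, uniformly in the observation. Hence, uniformly,
\[
\|U_{\wt\theta}-U_0\|\lesssim\|h\|,\qquad \ell_{\wt\theta}-\ell_{\theta_0}=-\langle U_0,h\rangle+O(\|h\|^2).
\]
The score $U_{\wt\theta}$ has mean zero under $\wt\theta$, so
\[
PU_{\wt\theta}=P\big[U_{\wt\theta}\{1-\exp(\ell_{\wt\theta}-\ell_{\theta_0})\}\big]=\Sigma h+O(\|h\|^2).
\]
Condition on the first $m$ subjects. Computing second moments in $\cH$ and in the Hilbert--Schmidt norm gives
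\[
\|P_nU_0\|=O_P(N^{-1/2}),\quad \|(P_n-P)(U_{\wt\theta}-U_0)\|=O_P(N^{-9/10}),\quad \|\wh\Sigma-\Sigma\|=O_P(N^{-2/5}).
\]
Consequently
\begin{equation}\label{eq:exp}
P_nU_{\wt\theta}=P_nU_0+\wh\Sigma h+O_P(N^{-4/5}).
\end{equation}

{\it The efficient influence function.} Let $e\in\cH$ be the unit vector that selects one coordinate of $\vartheta$. Lemma 1 gives $|\langle e,v\rangle|\lesssim\|\Sigma^{1/2}v\|$ for all $v$. By the Riesz theorem, $e=\Sigma^{1/2}g$ for some $g$ in the closure of the range of $\Sigma^{1/2}$. Put $\epsilon=N^{-1/4}$ and $v_\epsilon=(\Sigma+\epsilon I)^{-1}e$. The spectral theorem gives
\[
\|v_\epsilon\|\le\|g\|/(2\epsilon^{1/2}),\qquad \Sigma^{1/2}v_\epsilon=\Sigma(\Sigma+\epsilon I)^{-1}g\to g .
\]
Thus $\langle U_0,v_\epsilon\rangle$ converges in $L_2(P)$ to some $\varphi$ with $P\varphi^2=\|g\|^2$. For every $v\in\cH$,
\[
P\{\varphi\langle U_0,v\rangle\}=\langle g,\Sigma^{1/2}v\rangle=\langle e,v\rangle .
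\]
Smooth directions are dense in $\cH$, and each defines a submodel through $\theta_0$ because the inequality constraints are strict. (A non-zero $\dot c(a_0)$ can be moved into $\dot\Psi$.) So $\varphi$ lies in the tangent space. Like all scores for $\theta$, it is orthogonal to the scores for the laws of $X$ and of censoring. Hence $\varphi$ is the efficient influence function of this coordinate, and the bound is finite.

{\it Asymptotic linearity.} Let $\wh v=(\wh\Sigma+\epsilon I)^{-1}e$. Then
\[
\|\wh v-v_\epsilon\|=\|(\wh\Sigma+\epsilon I)^{-1}(\Sigma-\wh\Sigma)v_\epsilon\|=O_P(\epsilon^{-3/2}N^{-2/5})=O_P(N^{-1/40}),
\]
and so $\|\wh v\|=O_P(N^{1/8})$. By (\ref{eq:exp}) and $\wh\Sigma\wh v=e-\epsilon\wh v$,
\begin{align*}
\langle e,\wh\theta-\theta_0\rangle&=-\langle e,h\rangle+\langle\wh v,P_nU_{\wt\theta}\rangle\\
&=\langle\wh v,P_nU_0\rangle-\epsilon\langle\wh v,h\rangle+O_P(N^{-27/40}).
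\end{align*}
The middle term is $O_P(N^{-21/40})$. The first term equals $P_n\langle U_0,v_\epsilon\rangle+o_P(N^{-1/2})$, which is $P_n\varphi+o_P(N^{-1/2})$.

This holds for every coordinate, and $n/N\to1$. The central limit theorem gives the normal limit. An estimator that is asymptotically linear in the efficient influence function is regular and efficient \cite[Lemma 25.23]{vdv}. Finally, for coordinates $i$ and $j$,
\[
\wh V_{ij}=\langle e_i,\wh v_j\rangle=\langle g_i,\Sigma^{1/2}v_{\epsilon,j}\rangle+o_P(1)\to\langle g_i,g_j\rangle=V_{ij}
\]
in probability. \hfill$\square$

\subsection{Proof of Corollary 1}

The bound is the least value of $P\varphi^2$ over functions with $E(\varphi|X)=0$ and $P(\varphi R\dot\eta)=\dot\beta$ for all smooth directions. Write $\varphi_{zw}(a)$ for the values of $\varphi$ on cases, and $g_z=p_{z0}\varphi_{z0}+p_{z1}\varphi_{z1}$. Since $\Psi'=1/(r-1)$, the condition for all $\dot\omega$ is equivalent to
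\[
p_{z0}\varphi_{z0}=\frac{r\,g_z}{r-1},\qquad p_{z1}\varphi_{z1}=-\frac{g_z}{r-1}.
\]
The condition for all $\dot\Psi$ says that the images of the signed measures $g_z(a)da$ under $a\mapsto L=-\log S(a|z,0)$ sum to zero. Equivalently, $g_z(a)=(2z-1)k(L)\lambda(a|z,0)$ for a function $k$ supported on $\mathcal L$. The condition for $\dot\beta$ is $\int k=1$.

The condition $E(\varphi|X)=0$ fixes the values of $\varphi$ on controls. Their absolute values are $r/\{(r-1)\pi_{z0}\}$ for $w=0$ and $1/\{(r-1)\pi_{z1}\}$ for $w=1$. Therefore
\[
(r-1)^2P\varphi^2=\int_{\mathcal L}k^2(L)\sigma^2(L)dL+\sum_z\Big(\frac{r^2}{\pi_{z0}}+\frac1{\pi_{z1}}\Big).
\]
By the Cauchy--Schwarz inequality, the minimum subject to $\int k=1$ is attained at $k\propto1/\sigma^2$, which gives the stated formula. \hfill$\square$

\end{document}
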